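# Multipliers Govern the Complexity of Learning Constrained Neural Decision Rules from Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for contextual stochastic optimization use one network for the decision and a second for the multiplier. Only the first is deployed, so an assumption on the second may look like an artifact of the analysis. We show that it separates polynomial from superpolynomial complexity. Consider Gaussian contexts in dimension $d$, a fixed feasible polytope, smooth convex conditional costs, and an optimal rule given by a fixed-size Lipschitz ReLU network followed by a projection. If the multiplier is also such a network, and the conditional cost is strongly convex and depends on a fixed number of context directions, then a feasible $\varepsilon$-optimal rule can be learned in time $\mathrm{poly}(d/\varepsilon)$. Without the assumption on the multiplier, the statistical query complexity is $d^{\widetilde\Theta(\varepsilon^{-2/3})}$ for $d\ge\varepsilon^{-2}$, and the learning-with-errors assumption rules out every polynomial-time algorithm. These lower bounds need only a quadratic cost, two neurons, and one binding inequality. As a by-product, we learn fixed-size ReLU networks of any depth, with biases and noisy labels, in polynomial time under Gaussian inputs.

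## 1 Introduction

In contextual stochastic optimization (CSO), a decision maker observes covariates, chooses a feasible action, and pays a random cost. The decision rule approach learns the map from covariates to actions directly [Ban and Rudin, 2019, Sadana et al., 2025]. Its appeal is that a good action can be much simpler than the distribution of the outcome.

Neural decision rules commonly handle constraints in one of two ways. The first appends a projection or optimization layer [Amos and Kolter, 2017]. The second trains a multiplier network alongside the decision network [Park and Van Hentenryck, 2023]. Liu et al. [2025] analyze the second approach with one final projection. They assume that both the optimal rule and its multiplier are representable by infinitely wide networks, and they leave finite networks open.

This paper asks when such rules can be learned efficiently, and whether the assumption on the multiplier matters. We answer both questions for Gaussian contexts, a fixed polytope, smooth conditional costs, and Lipschitz ReLU networks of fixed size.

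- **A small multiplier network gives polynomial time.** This holds for strongly convex conditional costs that depend on a fixed number of unknown context directions (Theorem 1).
- **A small decision network alone gives time $d^{\widetilde O(\varepsilon^{-2/3})}$.** The algorithm solves one convex penalized problem and projects at the end (Theorem 2).
- **The gap is real.** The exponent $2/3$ is optimal for statistical query algorithms, and no polynomial-time algorithm exists if learning with errors is hard. The hard instances meet every hypothesis of Theorem 1 except the one on the multiplier. For statistical queries, the exponent of $d$ must also grow at least linearly with the size of the multiplier network (Theorem 3).

The reason is that data reveal cost gradients, which mix the decision with the multiplier. A complicated multiplier can cancel every low-degree trace of a simple decision. We prove that a piecewise affine multiplier with few pieces cannot.

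Theorem 1 also advances unconstrained network learning. To our knowledge, polynomial dependence on $1/\varepsilon$ for general fixed-size ReLU networks was known only with one hidden layer and no biases. Corollary 1 removes both restrictions.

## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

The context $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, with $d\ge2$, and the outcome is $Z$. The feasible set is a polytope
$$\mathcal Y=\{y\in\mathbb R^k:Ay\le b\}$$
that has nonempty interior and lies in the unit ball. The rows of $A$ have unit norm. Equality constraints are eliminated by passing to the affine hull, so nothing is assumed about their multipliers. Let $\Pi$ be the Euclidean projection onto $\mathcal Y$.

The cost is $\Psi(y,z)$, normalized by $\Psi(0,z)=0$. Write
$$\psi_x(y)=\mathbb E[\Psi(y,Z)\mid X=x],\qquad J(f)=\mathbb E\,\Psi(f(X),Z).$$
A rule $f:\mathbb R^d\to\mathcal Y$ is *$\varepsilon$-optimal* if $J(f)$ is within $\varepsilon$ of the infimum over all measurable feasible rules. Throughout, $\varepsilon\le1/2$ and $B,\kappa\ge1$.

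**Assumption 1** (Regularity). The function $\Psi(\cdot,z)$ is convex and $L(z)$-Lipschitz on $\mathbb R^k$, with $\mathbb EL(Z)^4\le B^4$. For every $x$, the restriction of $\psi_x$ to $\mathcal Y$ has a $\kappa$-Lipschitz gradient.

By the *quadratic cost* we mean $\frac12\|y\|^2-\langle z,y\rangle$, with the first term continued as $\|y\|-\frac12$ outside the unit ball. It has $L(z)=1+\|z\|$.

### 2.2 Primal and Dual Networks

A *network of size $N$* is a feedforward ReLU network with at most $N$ hidden neurons. Its depth and biases are unrestricted.

**Assumption 2** (Primal realizability). There is a $B$-Lipschitz network $h$ of size $N$ such that $f_\star(x)=\Pi(h(x))$ minimizes $\psi_x$ over $\mathcal Y$ for every $x$.

Optimality provides multipliers $\Lambda_\star(x)\ge0$ satisfying
$$\nabla\psi_x(f_\star(x))+A^{\mathsf T}\Lambda_\star(x)=0,\qquad \Lambda_\star(x)^{\mathsf T}(Af_\star(x)-b)=0.\tag{1}$$

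**Assumption 3** (Dual realizability). The function $\Lambda_\star$ can be chosen to be a $B$-Lipschitz network of size $N$.

**Assumption 4** (Curvature and few directions). Each $\psi_x$ is $1/\kappa$-strongly convex on $\mathcal Y$. Its gradient depends on $x$ only through the projection of $x$ onto an unknown subspace $U$ of dimension at most $r$, where $r\ge1$.

Assumption 3 holds trivially when no inequality binds. The second part of Assumption 4 follows from Assumptions 2 and 3 whenever the outcome enters linearly, as in the battery problem of Liu et al. [2025]. Indeed, if $\Psi(y,z)=\Psi_0(y)+\langle z,y\rangle$, then
$$\nabla\psi_x(y)=\nabla\Psi_0(y)-\nabla\Psi_0(f_\star(x))-A^{\mathsf T}\Lambda_\star(x),$$
and each network depends on boundedly many directions.

### 2.3 Model of Computation and Training Algorithms

The learner knows $\mathcal Y,N,B,\kappa,r$ and draws independent samples. Running time counts samples, arithmetic operations, and evaluations of $\Psi$, $L$, and a subgradient $\partial\Psi$. It includes the time to evaluate the output rule.

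A *statistical query* (SQ) algorithm accesses the distribution only through expectations of $[-1,1]$-valued functions, answered up to a tolerance [Kearns, 1998]. Its *complexity* is the larger of its number of queries and its inverse tolerance.

Both algorithms below are SQ algorithms. A mean with second moment at most $\Gamma^2$ can be estimated to accuracy $\zeta$ by truncating at $2\Gamma^2/\zeta$ and making one query of tolerance $\zeta^2/(4\Gamma^2)$. Answering queries with fresh samples costs polynomial overhead, times the logarithm of the inverse failure probability.

Let $H_\alpha$ denote the orthonormal Hermite polynomials.

**Algorithm 1** Moment search

1. **Input:** degree $D$, radius $R$, mesh $s$, threshold $\theta$, accuracy $\zeta$. Choose an $s$-net $\mathcal N$ of $\mathcal Y$ with $O(s^{-k})$ points, all interior. Set $V=\{0\}$.
2. Write $x=(t,\xi)$ in orthonormal coordinates of $V$ and $V^\perp$. Cover $[-R,R]^{\dim V}$ by grid cubes of side $s$. For each center $c$, put $\varphi_c(t)=(1-\|t-c\|/s)_+$.
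3. For all $y\in\mathcal N$, $i\le k$, centers $c$, and $|\alpha|<D$, set $\tau(x)=\varphi_c(t)H_\alpha(\xi)$. Estimate, to Euclidean accuracy $\zeta$,
$$S=\mathbb E\big[\partial_i\Psi(y,Z)\,\big(X\tau(X)-\nabla\tau(X)\big)\big].\tag{2}$$
4. If an estimate is at distance at least $\theta$ from $V$, enlarge $V$ by one such estimate and return to Step 2.
5. **Output:** on each cube, the point of $\mathcal N$ with the smallest estimated cost on that cube. Elsewhere, output a fixed feasible point.

**Algorithm 2** Penalize, then project

1. **Input:** degree $D$. Put $\widetilde\Psi(y,z)=\Psi(y,z)+L(z)\operatorname{dist}(y,\mathcal Y)$.
2. By the projected subgradient method, minimize $\mathbb E\widetilde\Psi(p(X),Z)$ over $\mathbb R^k$-valued polynomials of degree at most $D$ with $\|p\|_{L^2(\gamma)}\le1$.
3. **Output:** $\Pi\circ p$.

## 3 Main Results

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with suitable parameters returns a feasible $\varepsilon$-optimal rule with probability at least $0.99$, in time $(dB/\varepsilon)^C$. The constant $C$ depends only on $N,\mathcal Y,\kappa,r$.*

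**Corollary 1.** *Let $X\sim\gamma$, $\mathbb EZ^4\le B^4$, and $\mathbb E[Z\mid X]=h(X)$, where $h$ is a scalar $B$-Lipschitz network of size $N$. With probability at least $0.99$, one can find $\hat h$ with $\|\hat h-h\|_{L^2(\gamma)}\le\varepsilon$ in time $(dB/\varepsilon)^{C(N)}$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 with a suitable degree returns a feasible $\varepsilon$-optimal rule with probability at least $0.99$. Its running time and SQ complexity are at most*
$$d^{\,C\varepsilon^{-2/3}\log^2(1/\varepsilon)},$$
*where $C$ depends only on $N,\mathcal Y,\kappa,B$.*

One lower bound uses learning with errors (LWE) [Regev, 2009] in the following form. It follows from standard LWE with polynomial modulus by the binary-secret reduction of Micciancio [2018].

**Assumption LWE.** There are a modulus $4d\le q\le\mathrm{poly}(d)$ and an efficiently samplable symmetric integer error $e$ with $\mathbb E\cos(2\pi e/q)\ge1/2$ for which the following holds. For a uniform secret $s\in\{\pm1\}^d$, no randomized polynomial-time algorithm distinguishes, with constant advantage, samples $(a,\langle a,s\rangle+e\bmod q)$ with uniform $a\in\mathbb Z_q^d$ from uniform samples.

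**Theorem 3.** *Fix any polytope $\mathcal Y$ as above and the quadratic cost. Consider the instances satisfying Assumptions 1, 2 and 4 with $N=2$, $B=3$ and $\kappa=r=1$. Consider algorithms that return a feasible $\varepsilon$-optimal rule with probability at least $2/3$.*

*(a) For all sufficiently small $\varepsilon$ and all $d\ge\varepsilon^{-2}$, every such SQ algorithm has complexity at least $d^{\,c\varepsilon^{-2/3}}$, where $c>0$ is absolute.*

*(b) Under Assumption LWE, no such algorithm runs in time $\mathrm{poly}(d/\varepsilon)$ in the usual bit model.*

*(c) Fix $m\ge1$, and restrict further to instances whose multiplier is a $1$-Lipschitz network of size $3m+6$. There is $\varepsilon>0$, depending only on $m$ and $\mathcal Y$, for which the SQ complexity is at least $d^{m/8}/2$ for all large $d$.*

The lower bounds also hold for the single-item capacitated newsvendor (Remark 1). Appendix B gives the steps of the analysis, and Appendix C proves them.

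## 4 Conclusion

For fixed-size networks and Gaussian contexts, a simple optimal decision does not make constrained learning easy. Under Assumption 4, a simple decision together with a simple multiplier does. Dual realizability is thus a substantive computational hypothesis, even for an algorithm that never represents the multiplier.

The exponent in Theorem 1 is large, and the output is a table on a learned subspace. We do not prove that gradient descent-ascent attains the same guarantee. That question, and the extension to other context distributions, remain open.

# A Related Literature

**Constrained Decision Rules.** Bertsimas and Kallus [2020] note that composing a linear rule with a projection generally leads to an intractable nonconvex problem. Rychener et al. [2023] show how projection layers can impede gradient methods. Theorem 3 applies regardless of the architecture being trained, and it holds when the projected network is exactly optimal.

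**Learning Networks from Gaussian Inputs.** Chen et al. [2021] learn deep networks without biases from noiseless labels, in time polynomial in $d$ and exponential in a power of $1/\varepsilon$. Chen et al. [2023], Chen and Narayanan [2024], and Diakonikolas and Kane [2024] obtain polynomial time for one hidden layer of fixed width without biases.

The scheme of growing a subspace from local moments, used in Algorithm 1, comes from Diakonikolas et al. [2025a,b]. Their application to homogeneous networks is also exponential in a power of $1/\varepsilon$. Polynomial certificates for a single halfspace appear in Diakonikolas et al. [2022a]. Our new ingredient is a certificate for any fixed number of hyperplanes, with degree independent of the accuracy.

**Computational Lower Bounds.** We use the hidden-direction method of Diakonikolas et al. [2017] and the counting argument of Szörényi [2009]. The link between lattices and periodic Gaussian labels is due to Bruna et al. [2021] and Gupte et al. [2022]. It yields hardness for Massart halfspaces [Diakonikolas et al., 2022b], which correspond to linear costs, and for agnostic ReLU regression [Diakonikolas et al., 2023]. Our reduction draws a fresh frequency for every sample. This localizes the signal, so that a two-neuron rule is exactly optimal for a strongly convex cost.

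# B Performance Guarantees

Function norms are taken under $\gamma$ unless indicated otherwise. We write $G^{\le D}$ for the orthogonal projection of $G$ onto polynomials of degree at most $D$.

Affine functions $\ell_1,\dots,\ell_K$, none identically zero, define open *cells*
$$C_\sigma=\{x:\sigma_j\ell_j(x)>0\text{ for all }j\},\qquad\sigma\in\{\pm1\}^K.$$
A function is *$K$-piecewise affine* if it is affine on every cell of some such family.

A network of size $N$, with or without a final projection, is $K$-piecewise affine with $K=K(N,\mathcal Y)$. To see this, list all preactivations under each of the at most $2^N$ activation patterns. Add the pullbacks of the finitely many inequalities that describe the affine pieces of $\Pi$, and discard the functions that vanish identically. The same bound holds on every affine slice, since the restriction of a network is a network.

### B.1 A Low-Degree Certificate

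Polynomials approximate the sign of an affine function poorly under $\gamma$. The first lemma shows that, after reweighting by a polynomial of bounded degree, each sign is almost a multiple of the affine function itself.

**Lemma 1.** *Let $w\ge0$ be affine on each cell of $\ell_1,\dots,\ell_K$, and not zero almost everywhere. For every $\eta>0$ there are positive even integers $e_j\le C(K,\eta)$ and scales $\lambda_j>0$ such that the probability measure $d\nu\propto w\prod_j\ell_j^{e_j}\,d\gamma$ satisfies*
$$\big\||\ell_j|/\lambda_j-1\big\|_{L^K(\nu)}\le\eta\qquad\text{for all }j.$$

The next proposition allows $G$ to be merely measurable. This freedom accommodates unknown curvature that varies with the context.

**Proposition 1.** *Let $u:\mathbb R^n\to\mathbb R^k$ be $K$-piecewise affine and let $\beta\ge1$. Suppose that*
$$\langle G,u\rangle\ge\|u\|^2/\beta,\qquad\|G\|\le\beta\|u\|\qquad\text{almost everywhere}.$$
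*There are $D\ge1$ and $c_0>0$, depending only on $K,k,\beta$, such that for every $a\in(0,1]$,*
$$\gamma(\|u\|\ge a)\ge a\quad\Longrightarrow\quad\|G^{\le D}\|_2\ge c_0a^{D+2}.$$

### B.2 Recovering the Relevant Directions

We apply Proposition 1 to the primal error plus a multiple of the dual error, following the normal-map idea of Robinson [1992]. Assumption 3 makes this combination piecewise affine.

**Proposition 2.** *Under Assumptions 1–4, let $a\in(0,1/2]$. The parameters of Algorithm 1 can be chosen so that, if all estimates meet their accuracy, the following hold.*

*(i) The subspace $V$ is enlarged at most $r$ times, and the total work in Steps 1–4 is $(dB/a)^{O(1)}$.*

*(ii) Some rule $f_\circ$ of the form considered in Step 5 satisfies $\|f_\circ-f_\star\|_2=O(\sqrt a)$.*

*The implied constants depend only on $N,\mathcal Y,\kappa,r$.*

### B.3 Approximation That Preserves Active Constraints

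Ordinary smoothing moves a rule off its active constraints, and the multiplier charges for this at first order. We instead smooth at scale $\rho$ while keeping those constraints active. The cost then changes by $O(\rho^2)$ on a set of probability $O(\rho)$. The required degree is about $\rho^{-2}$, which explains the exponent $2/3$.

**Proposition 3.** *Under Assumptions 1 and 2, there is a polynomial $p$ of degree $O(\varepsilon^{-2/3}\log^2(1/\varepsilon))$ such that*
$$\|p\|_2\le1,\qquad\mathbb E\widetilde\Psi(p(X),Z)\le J(f_\star)+\varepsilon/2.$$

### B.4 Hiding a Decision Behind Its Multiplier

Take an interior point of $\mathcal Y$ and a nearest boundary point $y_0$, at distance $\delta_0$. The unit vector $\mathbf n$ pointing from the former to the latter is a row of $A$ that is active at $y_0$. Therefore
$$\Pi(y_0-t\mathbf n)=y_0-t_+\mathbf n\qquad\text{for all }t\le\delta_0.\tag{3}$$

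For $0<\delta\le\min\{\delta_0,1/2\}$, call $g:\mathbb R\to[-\frac12,\frac12]$ a *$\delta$-profile* if it is measurable and $g(t)_+=(\delta-|t|)_+$. For a unit vector $v$, define the instance $P_v$ by
$$Z=y_0-\chi\mathbf n,\qquad\chi\in\{\pm1\},\qquad\mathbb E_v[\chi\mid X]=g(\langle v,X\rangle).$$
The reference instance $P_0$ has $\mathbb E_0[\chi\mid X]=-\delta$. Both use the quadratic cost.

**Lemma 2.** *Each $P_v$ satisfies Assumptions 1, 2 and 4 with the constants in Theorem 3. Its multiplier can be chosen with one nonzero coordinate, equal to $(-g(\langle v,x\rangle))_+$. For a feasible rule $f$, let*
$$\phi_f(x,z)=\big(\Psi(f(x),z)-\Psi(y_0,z)\big)/6.$$
*Then $|\phi_f|\le1$ and $\mathbb E_0\phi_f\ge0$. If $f$ is $(\delta^3/26)$-optimal for $P_v$, then $\mathbb E_v\phi_f\le-\delta^3/156$.*

The negative part of $g$ changes only the multiplier. We use that freedom to remove all low frequencies.

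**Lemma 3.** *There is a Lipschitz function $W$ with $W(t)=2-|t|$ for $|t|\le2$ and $W(t)\le2/3$ for $|t|\ge2$, such that*
$$W(t)=\mathbb E[\vartheta\cos(\omega t)].$$
*Here $(\vartheta,\omega)$ is a random pair with $|\vartheta|\le C_0$ and $\omega\ge\pi/20$, and $C_0$ is absolute.*

**Proposition 4.** *Let $g$ be a $\delta$-profile such that $g+\delta$ is orthogonal to all polynomials of degree less than $m$. Suppose that $d$ exceeds an absolute constant, $d\ge m^3$, and $2d^{-m/8}<\delta^3/156$. Learning the instances $P_v$ to accuracy $\delta^3/26$, with probability $2/3$, has SQ complexity at least $d^{m/8}/2$.*

### B.5 Combining the Bounds

Proposition 2 gives Theorem 1, and Proposition 3 gives Theorem 2. Parts (a) and (c) of Theorem 3 follow by constructing profiles for Proposition 4. Part (b) follows by generating the profile $\delta(W(t/\delta)-1)$ from LWE samples. Section C.5 gives the details.

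# C Omitted Proofs

We use three standard inequalities.

- **Brascamp and Lieb [1976].** Let a probability density be proportional to $e^{-\Phi}$ on an open convex set, with $\Phi\in C^2$ and $\nabla^2\Phi\succ0$. Every square-integrable $C^1$ function satisfies $\operatorname{Var}\phi\le\mathbb E\langle(\nabla^2\Phi)^{-1}\nabla\phi,\nabla\phi\rangle$.
- **Carbery and Wright [2001].** A nonzero real polynomial of degree at most $n$ satisfies $\gamma(|p|\le t\|p\|_1)\le C_1nt^{1/n}$, with $C_1$ absolute.
- **Gaussian hypercontractivity.** Such a polynomial satisfies $\|p\|_4\le3^{n/2}\|p\|_2$, and hence $\|p\|_2\le3^n\|p\|_1$.

### C.1 Proofs for Section B.1

*Proof of Lemma 1.* Put $M=2^K$ and $Q=2KM+1$. Let $\rho>K$ be an even integer to be chosen, and set $n_0=(K(Q+1)\rho)^2$. We search for the exponent vector in the box
$$\mathcal B=[n_0,n_0+(Q+1)\rho]^K.$$

On each nonempty cell, $w$ is either identically zero or strictly positive. For cells of the second kind, define
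$$F_\sigma(e)=\log\int_{C_\sigma}w\prod_j|\ell_j|^{e_j}\,d\gamma.$$
Its Hessian is the covariance matrix of $(\log|\ell_j|)_j$ under the normalized integrand. For each $j$, the negative logarithm of that density has Hessian in $x$ at least
$$I+e_j\,(\nabla\log|\ell_j|)(\nabla\log|\ell_j|)^{\mathsf T}.$$
The Brascamp–Lieb inequality gives $\operatorname{Var}(\log|\ell_j|)\le1/e_j\le1/n_0$. Consequently,
$$0\le z^{\mathsf T}\nabla^2F_\sigma(e)z\le\|z\|_1^2/n_0\qquad(e\in\mathcal B).$$
By Taylor's theorem and the choice of $n_0$, each $F_\sigma$ is within $1$ of an affine function on $\mathcal B$. Thus $F=\log\sum_\sigma\exp F_\sigma$ is within $\log(3M)$ of a function $\bar F$ that is a maximum of at most $M$ affine functions.

Consider the grid $(n_0+\rho\{1,\dots,Q\})^K$, and let $\mathbf 1_j$ be the $j$th coordinate vector. On a line in direction $\mathbf 1_j$, the function $\bar F$ has fewer than $M$ kinks. Each kink is interior to at most two of the segments $[e-\rho\mathbf 1_j,e+\rho\mathbf 1_j]$ centered at grid points. Since $2KM/Q<1$, there is a grid point $e$ at which $\bar F$ is affine on all $K$ segments. Its entries are even, and the corresponding measure $\nu$ satisfies
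$$\mathbb E_\nu|\ell_j|^{\rho}\;\mathbb E_\nu|\ell_j|^{-\rho}
=\exp\big(F(e+\rho\mathbf 1_j)+F(e-\rho\mathbf 1_j)-2F(e)\big)\le(3M)^4.$$

Choose $\lambda_j$ so that $t=|\ell_j|/\lambda_j$ has equal moments of orders $\rho$ and $-\rho$. Both are at most $9M^2$, so
$$\nu(|\log t|>z)\le18M^2\exp(-\rho z).$$
Using $|t-1|\le\exp|\log t|-1$, we obtain
$$\mathbb E_\nu|t-1|^K\le18M^2K\int_0^\infty\exp((K-\rho)z)\,dz=\frac{18M^2K}{\rho-K}.$$
This is at most $\eta^K$ for some $\rho$ depending only on $K$ and $\eta$. ∎

*Proof of Proposition 1.* We first refine the cells so that $u$ has almost constant direction on each. Let $n_1=\lceil2\beta^2\sqrt k\rceil$. For every affine piece $\tilde u$ of $u$, add the affine functions
$$\tilde u_i-(l/n_1)\tilde u_{i'},\qquad i,i'\le k,\quad l\in\{-n_1,\dots,n_1\},$$
omitting those that vanish identically. Let $K'$ be the new number of functions. It is bounded in terms of $K,k,\beta$.

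On a refined cell, the signs of all coordinates of $u$ are constant. Hence the pointwise $\ell_1$ norm $w=\sum_i|u_i|$ is affine there. If $u$ is nonzero on the cell, one fixed coordinate has the largest modulus throughout, and the ratios of the other coordinates to it vary by at most $1/n_1$. So $u/\|u\|$ stays within $1/(2\beta^2)$ of a unit vector $z_\sigma$. For all other sign patterns choose any unit vector $z_\sigma$. Almost everywhere on $C_\sigma$,
$$\langle G,z_\sigma\rangle\ge\frac{\|u\|}{2\beta}\ge c_1w,\qquad\|G\|\le\beta w,\qquad c_1=\frac1{2\beta\sqrt k}.\tag{4}$$

Apply Lemma 1 to $w$, and put $P=\prod_j\ell_j^{e_j}$ and $t_j=\ell_j/\lambda_j$. Define the multilinear interpolant
$$\Theta(t)=\sum_\sigma z_\sigma\prod_j\frac{1+\sigma_jt_j}{2}.$$
It has $2^{K'}$ monomials, each with a coefficient of norm at most $1$. Let $\sigma(x)$ be the sign vector of $t(x)$. By Hölder's inequality,
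$$\mathbb E_\nu\|\Theta(t)-z_{\sigma(x)}\|
\le2^{K'}\mathbb E_\nu\Big[\prod_j\big(1+\big||t_j|-1\big|\big)-1\Big]
\le2^{K'}\big((1+\eta)^{K'}-1\big).$$
Fix $\eta$ so that the right side is at most $c_1/(2\beta)$. The polynomial $T=P\,\Theta(t)$ then has degree at most some $D=D(K,k,\beta)$. By (4),
$$\mathbb E\langle G,T\rangle\ge\frac{c_1}{2}\mathbb E[Pw]\ge\frac{c_1}{4}\mathbb E\big[w\|T\|\big].\tag{5}$$
In particular, $T\ne0$.

The Carbery–Wright inequality for $\|T(x)\|^2$ shows that
$$\|T(x)\|\ge\big(a/(4C_1D)\big)^D\|T\|_2$$
outside a set of probability $a/2$. Also $w\ge a$ with probability at least $a$. So the right side of (5) is at least $c_0a^{D+2}\|T\|_2$. The left side is at most $\|G^{\le D}\|_2\|T\|_2$. ∎

### C.2 Proofs for Section B.2

*Proof of Proposition 2.* Constants in this proof depend only on $N,\mathcal Y,\kappa,r$. Choose $K$ so that $(f_\star,\Lambda_\star)$ is $K$-piecewise affine on every affine slice. Take $D$ and $c_0$ from Proposition 1 with $\beta=4\kappa^3$.

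**Parameters.** Set
$$R=\sqrt{2\log(2r/a)},\qquad s=c_2a^{D+2}/B,$$
where $c_2$ is a sufficiently small constant. When $\dim V\le r$, the cubes cover all but probability $a$. Each bump satisfies
$$\mathbb E\varphi_c\ge\mu:=c_3s^r\exp(-r(R+2)^2/2)$$
for a constant $c_3\in(0,1]$.

By Hölder's inequality and hypercontractivity, the random vector in (2) has second moment at most $\Gamma^2$, where $1\le\Gamma=O(Bd/s)$. Set
$$\theta=\frac{s\mu}{2k(d+1)^D},\qquad\zeta=\frac{\theta^{r+1}}{2(r+1)(2\Gamma)^r}.$$
The inverse parameters and the number of estimates per round are all $(dB/a)^{O(1)}$.

**Termination.** At an interior point $y$, we have $\mathbb E[\partial\Psi(y,Z)\mid X=x]=\nabla\psi_x(y)$. This function is constant along every direction $v\perp U$. Gaussian integration by parts on lines parallel to $v$ gives $\langle S,v\rangle=0$. Thus every vector (2) lies exactly in $U$, whether or not $V\subseteq U$.

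Suppose that $r+1$ estimates were added. The parallelepiped they span would have volume at least $\theta^{r+1}$. The corresponding exact vectors are linearly dependent. Replacing estimates by exact vectors one at a time in the exterior product bounds the volume by
$$(r+1)\zeta(2\Gamma)^r<\theta^{r+1}.$$
This contradiction proves (i).

**Small moments at termination.** Fix a center $c$ and define
$$\bar\psi_\xi(y)=\frac{\mathbb E_t[\varphi_c(t)\psi_{(t,\xi)}(y)]}{\mathbb E\varphi_c}.$$
This function is $\kappa$-smooth and $1/\kappa$-strongly convex on $\mathcal Y$. At termination, every $S$ is within $2\theta$ of $V$. The identity
$$\xi_jH_\alpha-\partial_jH_\alpha=\sqrt{\alpha_j+1}\,H_{\alpha+\mathbf 1_j}$$
shows that, for $y\in\mathcal N$, each Hermite coefficient of $\xi\mapsto\partial_i\bar\psi_\xi(y)$ of degree $1,\dots,D$ is at most $2\theta/\mu$ in modulus.

Let $y_c$ minimize $\mathbb E_\xi\bar\psi_\xi$ over $\mathcal Y$. Put
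$$\bar g=\mathbb E_\xi\nabla\bar\psi_\xi(y_c),\qquad\widetilde G(\xi)=\nabla\bar\psi_\xi(y_c)-\bar g.$$
The field $\widetilde G$ has mean zero. Comparing $y_c$ with its nearest net point gives
$$\|\widetilde G^{\le D}\|_2\le(1+\kappa)s.\tag{6}$$

**Small moments force a nearly constant decision.** Write $f(\xi)=f_\star(c,\xi)$ and $g(\xi)=-A^{\mathsf T}\Lambda_\star(c,\xi)$. Define
$$p=y_c-f,\qquad q=g-\bar g,\qquad\Delta=\nabla\bar\psi_\xi(y_c)-\nabla\bar\psi_\xi(f),$$
and set
$$G=\Delta+q,\qquad u=p+\kappa^{-3}q.$$
The function $u$ is $K$-piecewise affine.

By (1), smoothness, and the Lipschitz bounds on both networks,
$$\|G-\widetilde G\|=\|g-\nabla\bar\psi_\xi(f)\|\le(\kappa+\|A\|)Bs$$
pointwise. Together with (6), this gives $\|G^{\le D}\|_2<c_0a^{D+2}$ when $c_2$ is small.

The optimality conditions for $f$ and $y_c$ give
$$\langle p,q\rangle=\langle g,y_c-f\rangle+\langle\bar g,f-y_c\rangle\ge0.$$
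Hence $\|p\|\le\|u\|$ and $\|q\|\le\kappa^3\|u\|$. Since $\|\Delta\|\le\kappa\|p\|$, we get $\|G\|\le2\kappa^3\|u\|$. Since also $\langle\Delta,p\rangle\ge\|p\|^2/\kappa$,
$$\langle G,u\rangle
\ge\frac{\|p\|^2}{\kappa}-\frac{\|p\|\|q\|}{\kappa^2}+\frac{\|q\|^2}{\kappa^3}
\ge\frac{\|p\|^2}{2\kappa}+\frac{\|q\|^2}{2\kappa^3}
\ge\frac{\|u\|^2}{4\kappa}.$$
Proposition 1 now implies
$$\mathbb P_\xi\big(\|f_\star(c,\xi)-y_c\|\ge a\big)<a.\tag{7}$$
If $V=\mathbb R^d$, take $y_c=f_\star(c)$ instead, and (7) is immediate.

On the cube centered at $c$, let $f_\circ$ be the net point nearest to $y_c$. Outside an event of probability $2a$, its distance from $f_\star$ is at most $a+s+B\sqrt r\,s=O(a)$. On that event the distance is at most $2$. This proves (ii). ∎

### C.3 Proofs for Section B.3

*Proof of Proposition 3.* The network $h$ depends on at most $n=N+k$ directions, so we work in dimension at most $n$. Constants depend on $N,\mathcal Y,\kappa,B$.

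For a set $I$ of constraints, let $\mathcal Y_I$ be the face on which all of them are active. If $y\in\mathcal Y$ has slack at most $\eta$ in each constraint of $I$, and $\eta$ is sufficiently small, then
$$\mathcal Y_I\ne\emptyset,\qquad\operatorname{dist}(y,\mathcal Y_I)=O(\eta).\tag{8}$$
Indeed, write $y$ as a convex combination of vertices. Each vertex outside $\mathcal Y_I$ has total slack in $I$ bounded away from zero. Such vertices therefore have total weight $O(\eta)$. Delete them and renormalize.

Let $\rho$ be small. Let $I(x)$ contain every constraint that is active at $f_\star(x')$ for some $x'$ with $\|x'-x\|<\rho$. These constraints have slack at most $B\rho$ at $f_\star(x)$. Define $f_1(x)$ as the projection of $f_\star(x)$ onto $\mathcal Y_{I(x)}$. This function is measurable, and (8) gives $\|f_1-f_\star\|_\infty=O(\rho)$.

Let $X'$ be standard Gaussian and put $\sigma=\rho/(\sqrt n+\sqrt{6\log(1/\rho)})$. Then $\mathbb P(\sigma\|X'\|\ge\rho)\le\rho^3$. Define
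$$f_2(x)=\mathbb E\big[f_1(x+\sigma X')\,\big|\,\sigma\|X'\|<\rho\big],\qquad f_3(x)=\mathbb Ef_1(x+\sigma X').$$
Both rules are feasible, and $\|f_2-f_3\|_\infty\le2\rho^3$.

A constraint active at $f_\star(x)$ belongs to $I(x')$ whenever $\|x'-x\|<\rho$. It is therefore active at $f_2(x)$. By (1),
$$\langle\nabla\psi_x(f_\star(x)),f_2(x)-f_\star(x)\rangle=0.$$
Smoothness bounds the conditional excess cost of $f_2$ by $O(\rho^2)$.

If the open ball of radius $2\rho$ around $x$ lies in one cell of $f_\star$, this excess cost is zero. To see why, note that a nonnegative affine slack that vanishes inside the ball vanishes throughout it. Thus $f_1=f_\star$ within distance $\rho$ of $x$, and symmetric averaging preserves affine functions. The remaining points lie within $2\rho$ of one of $K$ hyperplanes, an event of probability at most $2K\rho$. Hence
$$J(f_2)-J(f_\star)=O(\rho^3).$$

Put $\lambda=(1+\sigma^2)^{-1/2}$. The function $f_3$ is the Ornstein–Uhlenbeck operator with correlation $\lambda$ applied to $f_1(\cdot/\lambda)$. This operator multiplies Hermite components of degree $j$ by $\lambda^j$. So $p=f_3^{\le D}$ satisfies $\|p\|_2\le1$ and $\|p-f_3\|_2\le\lambda^D$. The last quantity is at most $\rho^3$ for some $D=O(\rho^{-2}\log^2(1/\rho))$.

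Finally, $\widetilde\Psi(\cdot,z)$ is $2L(z)$-Lipschitz and agrees with $\Psi(\cdot,z)$ on $\mathcal Y$. Therefore
$$\mathbb E\widetilde\Psi(p(X),Z)\le J(f_2)+2B\|p-f_2\|_2\le J(f_\star)+O(\rho^3).$$
Take $\rho$ to be a small constant times $\varepsilon^{1/3}$. ∎

### C.4 Proofs for Section B.4

*Proof of Lemma 2.* Put $t=\langle v,x\rangle$. On $\mathcal Y$, the conditional cost is $\frac12\|y-y_0+g(t)\mathbf n\|^2$ plus a term independent of $y$. By (3), its minimizer is
$$f_\star(x)=y_0-(\delta-|t|)_+\mathbf n=\Pi\big(y_0-(\delta-t_+-(-t)_+)\mathbf n\big).$$
This is a projected $1$-Lipschitz network with two neurons. The gradient at the minimizer is $-(-g(t))_+\mathbf n$, which identifies the multiplier. Since $\|Z\|\le2$, we have $L(Z)\le3$ and $|\phi_f|\le1$.

Under $P_0$, the constant rule $y_0$ is optimal, so $\mathbb E_0\phi_f\ge0$. Under $P_v$,
$$J(y_0)-J(f_\star)=\frac12\int(\delta-|t|)_+^2\,d\gamma(t)\ge\frac{\delta^3}{3\sqrt{2\pi e}}\ge\frac{\delta^3}{13}.$$
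The last assertion follows. ∎

*Proof of Lemma 3.* Define the envelope
$$E(t)=\Big(\frac{\sin(\pi t/10)}{\pi t/10}\Big)^2=\mathbb E\cos(\omega_0t),$$
where $\omega_0$ is the sum of two independent uniform variables on $[-\pi/10,\pi/10]$. On $[-4,4]$, put
$$F(t)=\frac{(2-|t|)_+-\lambda\big(1-\big||t|-3\big|\big)_+}{E(t)},$$
with $\lambda>0$ chosen so that $\int_{-4}^4F=0$. Extend $F$ with period $8$ and set $W=FE$. Both factors are bounded and Lipschitz.

By construction, $W(t)=2-|t|$ for $|t|\le2$, and $W(t)\le0$ for $2\le|t|\le6$. For $|t|\ge6$,
$$W(t)\le\frac2{E(2)}\Big(\frac{10}{6\pi}\Big)^2<\frac23.$$

The function $F$ is even, continuous, piecewise smooth, and has mean zero. Thus $F(t)=\sum_{j\ge1}F_j\cos(\pi jt/4)$ with $|F_j|=O(j^{-2})$. Draw $j$ with probability $1/(j(j+1))$, independently of $\omega_0$, and set
$$\vartheta=j(j+1)F_j,\qquad\omega=\pi j/4+\omega_0.$$
Then $\vartheta$ is bounded and $\omega\ge\pi/4-\pi/5=\pi/20$. The symmetry of $\omega_0$ gives the stated representation. ∎

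*Proof of Proposition 4.* Random sign vectors and a union bound give $M=\lfloor\exp(\sqrt d/4)\rfloor$ unit vectors whose pairwise inner products have modulus at most $d^{-1/4}$. For these vectors, put $w_v(x)=g(\langle v,x\rangle)+\delta$. Then $\|w_v\|_2\le1$. The Hermite expansion gives
$$|\mathbb E[w_vw_{v'}]|\le|\langle v,v'\rangle|^m\le d^{-m/4}\qquad(v\ne v').$$

Since $\chi$ is binary, every query $\phi$ satisfies $\mathbb E_v\phi-\mathbb E_0\phi=\mathbb E[\phi_1w_v]$ for some function $|\phi_1|\le1$ that does not depend on $v$. Set $\tau=2d^{-m/8}$, and suppose this difference exceeds $\tau$ in modulus for $n$ directions. Summing with the appropriate signs gives
$$n^2\tau^2\le n+n^2d^{-m/4},$$
so $n\le d^{m/4}$.

Consider an algorithm of complexity less than $1/\tau$. Fix its random bits, answer all its queries according to $P_0$, and let $f$ be its output. Append the query $\phi_f$. For all but $(1+1/\tau)d^{m/4}$ directions, every answer is also accurate to $\tau$ under $P_v$. For those directions the run is valid, and Lemma 2 shows that $f$ is not $(\delta^3/26)$-optimal.

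The success probability, averaged over $v$, is therefore at most $(1+1/\tau)d^{m/4}/M$. This is less than $2/3$ when $m\le d^{1/3}$ and $d$ is large. ∎

### C.5 Proofs of the Main Results

*Proof of Theorem 1.* Apply Proposition 2 with $a$ a small constant times $(\varepsilon/B)^2$. Then
$$J(f_\circ)-J(f_\star)\le B\|f_\circ-f_\star\|_2\le\varepsilon/2.$$
Let $M$ be the number of cubes. In Step 5, estimate $\mathbb E[\Psi(y,Z)\mathbf 1\{t\in Q\}]$ to accuracy $\varepsilon/(4M)$ for every cube $Q$ and every $y\in\mathcal N$. The output then costs at most $J(f_\circ)+\varepsilon/2$. Section 2.3 converts all the estimates into a sample-based algorithm with the claimed running time. ∎

*Proof of Corollary 1.* Take $\mathcal Y=[-1,1]$ and the quadratic cost. For each integer $j$ with $|j|\le M=\lceil2B^2/\varepsilon\rceil$, use the outcome $Z-2j$. The optimal rule is $\Pi(h-2j)$, and the multipliers are $(h-2j-1)_+$ and $(2j-1-h)_+$. Assumptions 1–4 hold with size $N+2$, $\kappa=1$, $r=N+1$, and with $B$ replaced by a polynomial in $B/\varepsilon$.

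By strong convexity, excess cost bounds half the squared $L^2$ error. Theorem 1, run with failure probability $0.01/(2M+1)$, therefore learns each rule to $L^2$ error $\varepsilon/(4M+2)$ in polynomial time. Output the sum of the learned rules. The sum of the exact rules is $h$ clipped to $[-2M-1,2M+1]$. Its $L^2$ distance from $h$ is at most $\|h^2\|_2/M\le\varepsilon/2$. ∎

*Proof of Theorem 2.* Take $D$ from Proposition 3. In Hermite coordinates, the objective of Algorithm 2 is convex and $2B$-Lipschitz on a Euclidean unit ball of dimension at most $k(d+1)^D$. The coordinates of a subgradient are
$$\mathbb E[\partial_i\widetilde\Psi(p(X),Z)H_\alpha(X)],$$
and each integrand has second moment at most $4B^23^D$.

With subgradients accurate to $\varepsilon/8$ in norm, the average of $O(B^2/\varepsilon^2)$ projected subgradient iterates is within $\varepsilon/2$ of the minimum. Since $\Psi(\Pi(y),z)\le\widetilde\Psi(y,z)$, Proposition 3 shows that the output is $\varepsilon$-optimal. The total work is $d^{O(D)}$. ∎

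*Proof of Theorem 3(a).* Set $\delta=(26\varepsilon)^{1/3}$ and $w(t)=\delta W(t/\delta)$. The squared moduli of the Hermite coefficients of $\exp(\mathrm i\lambda t)$ are $e^{-\lambda^2}\lambda^{2j}/j!$. Their sum over $j<m$ is at most $2^me^{-\lambda^2/2}$. Lemma 3 therefore gives
$$\|w^{\le m-1}\|_2\le C_0\delta\,2^{m/2}\exp\big(-\pi^2/(1600\delta^2)\big).\tag{9}$$

We cancel this small remainder away from the origin. For a polynomial $p$ of degree less than $m$, expansion in the Legendre polynomials of $[1,2]$ gives
$$\max_{[-1,1]}|p|\le m^210^m\int_1^2|p(t)|\,dt.$$
Together with $\|p\|_2\le3^m\|p\|_1$, this yields
$$\|p\|_2\le C_2^m\int_{|t|\ge1}|p|\,d\gamma$$
for an absolute $C_2$. Take $m=\lfloor c_4\delta^{-2}\rfloor$ with a small absolute $c_4$. For small $\delta$, (9) implies
$$|\mathbb E[wp]|\le\frac\delta3\int_{|t|\ge1}|p|\,d\gamma.$$
By the Hahn–Banach theorem, there is a function $w_0$ supported on $\{|t|\ge1\}$, with $|w_0|\le\delta/3$, such that $\mathbb E[w_0p]=\mathbb E[wp]$ for all these polynomials.

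Put $g=w-w_0-\delta$. On $\{|t|\ge1\}$ we have $w\le2\delta/3$, so $g\le0$ there. Thus $g$ is a $\delta$-profile for small $\delta$, and $g+\delta$ is orthogonal to all degrees below $m$. For small $\varepsilon$ and $d\ge\varepsilon^{-2}$, the remaining conditions of Proposition 4 hold. ∎

*Proof of Theorem 3(b).* Set $\delta=1/(40d)$ and $g(t)=\delta(W(t/\delta)-1)$. This is a $\delta$-profile for large $d$. We turn LWE samples with secret $s$ into samples from $P_v$ with $v=s/\sqrt d$, and uniform samples into samples from $P_0$.

**A rounding channel.** The Fejér kernel
$$\mathcal K(z)=\frac12\Big(\frac{\sin(\pi z/2)}{\pi z/2}\Big)^2$$
has Fourier transform $(1-2|t|)_+$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\mathcal K(j-y)e^{2\pi\mathrm itj}=(1-2|t|)e^{2\pi\mathrm ity}\qquad(|t|\le1/2).\tag{10}$$
In particular, $\mathcal K(\cdot-y)$ is a probability mass function on $\mathbb Z$.

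Fix $\sigma\ge\sqrt d$. Independently for each $i$, draw $X_i\sim N(0,1)$, draw an integer from $\mathcal K(\cdot-q\sigma X_i)$, and let $a_i$ be its residue modulo $q$. By (10) and Fourier inversion on $\mathbb Z_q$,
$$|q\,\mathbb P(a_i=j)-1|\le\sum_{l\ne0}e^{-2\pi^2\sigma^2l^2}\le e^{-d}.$$
So $a$ is within $de^{-d}$ of uniform in total variation. Given $a$, we can sample $X$ from its conditional law by coordinatewise rejection, with at most $2q$ expected trials per coordinate.

If $a'=\langle a,s\rangle+e\bmod q$, then (10) also gives
$$\mathbb E[\cos(2\pi a'/q)\mid X]=\varrho\cos(2\pi\sigma\langle s,X\rangle),\tag{11}$$
where
$$\varrho=(1-2/q)^d\,\mathbb E\cos(2\pi e/q)\ge1/4.$$

**The reduction.** For each input sample $(a,a')$, draw a fresh pair $(\vartheta,\omega)$ from Lemma 3. Set
$$\sigma=\frac{\omega}{2\pi\delta\sqrt d}\ge\sqrt d,$$
and sample $X$ given $a$ from the channel. Then draw $\chi\in\{\pm1\}$ with mean
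$$\delta\big(\vartheta\cos(2\pi a'/q)/\varrho-1\big),$$
which lies in $[-1,1]$ for large $d$. Reveal only $X$ and $Z=y_0-\chi\mathbf n$.

Up to total variation $de^{-d}$ per sample, we may assume that $a$ has the channel's marginal law. Then $X$ is standard Gaussian and independent of $(\vartheta,\omega)$. For LWE inputs, (11) gives
$$\mathbb E[\chi\mid X]=\delta\big(W(\langle v,X\rangle/\delta)-1\big)=g(\langle v,X\rangle).$$
For uniform inputs, $\mathbb E[\chi\mid X]=-\delta$.

Run a polynomial-time learner with $\varepsilon=\delta^3/26$, and let $f$ be its output, projected onto $\mathcal Y$. Estimate the mean of $\phi_f$ to accuracy $\delta^3/400$ from polynomially many further samples. By Lemma 2, comparing the estimate with $-\delta^3/312$ distinguishes the two cases with advantage $2/3-o(1)$.

The learner reads polynomially many bits from polynomially many samples. It therefore suffices to implement each sampling step with inverse-polynomial error in total variation. We can truncate the integer distributions at polynomial size and compute $F_j$ and $\varrho$ to inverse-polynomial accuracy. The reduction then runs in polynomial time, contradicting Assumption LWE. ∎

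*Proof of Theorem 3(c).* Fix tent functions $T_1,\dots,T_m$ with disjoint supports in $[1,2]$. The matrix $(\mathbb E[T_i(t)t^j])$, with $1\le i\le m$ and $0\le j<m$, is invertible. Indeed, a polynomial orthogonal to all the tents has a root in each support, so it vanishes if its degree is less than $m$.

The first $m$ moments of $(2\delta-|t|)_+$ are $O_m(\delta^2)$. Hence there are coefficients $\lambda_i=O_m(\delta^2)$ such that
$$g(t)=-\delta+(2\delta-|t|)_++\sum_i\lambda_iT_i(t)$$
has $g+\delta$ orthogonal to all degrees below $m$. For sufficiently small $\delta=\delta(m,\mathcal Y)$, this is a $1$-Lipschitz $\delta$-profile.

The multiplier $g_+-g$ is a constant plus a linear combination of $m+2$ tents. It is therefore a $1$-Lipschitz network of size $3m+6$. Apply Proposition 4 with $\varepsilon=\delta^3/26$ and $d$ large. ∎

**Remark 1** (Capacitated newsvendor). Take $\mathcal Y=[0,1]$, $y_0=1$, and the cost $|y-Z|$. With probability $1/2$ let the demand be uniform on $[0,2]$, and otherwise let it equal $1-\chi$. Then
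$$\psi_x'(y)=\big(y-1+g(\langle v,x\rangle)\big)/2\qquad\text{on }\mathcal Y.$$
Every excess cost is exactly half its value in Lemma 2, and these samples can be simulated from $(X,\chi)$. All three parts of Theorem 3 therefore hold for this problem, with $\kappa=2$ and $\varepsilon$ halved.
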